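# EXACTNESS OF SEMIDEFINITE RELAXATIONS ON GRAPHS WITH NONCOMMUTING WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sojoudi and Lavaei encode a real or complex optimization problem that is monotone in its cross terms as a generalized weighted graph, and deduce the exactness of its semidefinite relaxation from signs on the edges and cycles. This paper asks what remains of that principle when the weights do not commute. For quaternion weights, the relaxation is shown to be exact on any graph, provided each weight set lies in an open half-space and the signed product of the weights around every cycle has nonnegative real part. The principle ends there: among compact connected groups of orthogonal weights acting irreducibly, only the real, complex and quaternion scalars guarantee exactness when all cycle products are sufficiently close to the identity. As an application, a sharp threshold is obtained for geodesic least-squares rotation averaging in three dimensions. If the measurements around every cycle compose to a rotation by less than 120°, then for every connected graph and all positive weights the solution is unique up to a common rotation, and the problem can be solved to any accuracy in polynomial time. If exactly 120° is allowed, the problem is NP-hard.

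**Key words.** semidefinite programming, generalized weighted graph, quaternions, hidden convexity, rotation averaging

**AMS subject classifications.** 90C22, 90C26, 90C35, 15B33, 05C22

## 1. Introduction.

Quadratically constrained quadratic programs are NP-hard, but their semidefinite programming (SDP) relaxations are sometimes exact for purely structural reasons. Kim and Kojima [12] proved this for real problems with nonpositive off-diagonal coefficients. Sojoudi and Lavaei [16] placed that result in a general theory. They attach to each edge of a graph the set of coefficients of the corresponding cross term, and they obtain exactness from two requirements. The weights on one edge must point in compatible directions, and the directions must fit together around the cycles. The number of constraints plays no role.

In that theory the directions are signs or phases, and they combine around a cycle by addition of angles. Problems involving orientations in space have the same graph structure, but their directions are quaternions or orthogonal matrices, which do not commute. It is therefore natural to ask whether a condition on cycles can still guarantee exactness, and for which kinds of weights. If every cycle product is the identity, a change of variables removes the directions altogether. The real question is whether a fixed amount of inconsistency can be tolerated on all graphs at once.

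For quaternions the answer is yes, and a right angle of inconsistency is allowed on every cycle. For irreducible compact connected groups other than the real, complex and quaternion scalars, no positive amount is allowed. The quaternion case also yields a convex formulation of rotation averaging under a hypothesis that involves neither the size of the graph nor its spectral gap.

Section 2 formulates the problem, reviews earlier work and lists the results.

## 2. Problem Statement and Contributions.

### 2.1. Notations.

NOTATION 1. *The symbol $\mathcal D$ stands for $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, whose imaginary units are $\mathbf i,\mathbf j,\mathbf k$. The Euclidean inner product on $\mathcal D$ is $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Recall that $\operatorname{Re}(ab)=\operatorname{Re}(ba)$.*

NOTATION 2. *The conjugate transpose of $M$ is $M^H$, and $M[U]$ is the principal submatrix indexed by $U$. For Hermitian matrices, $\langle M,X\rangle=\operatorname{Re}\operatorname{trace}(MX)$. Inequalities between real vectors are entrywise.*

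NOTATION 3. *Graphs are finite, connected and loopless, with at least two vertices, and may have parallel edges. Paths and cycles do not repeat vertices. Two parallel edges form a cycle of length two. A* theta subgraph *is a union of three internally disjoint paths with the same two ends.*

Hermitian quaternion matrices satisfy the spectral theorem [20]. Consequently their positive semidefinite cone is self-dual, Schur complements behave as usual, and $X\succeq0$ is a real linear matrix inequality of order $4n$. Every $X\succeq 0$ has *Gram vectors*, that is, row vectors with $X_{ij}=\mathbf v_i\mathbf v_j^H$. If $|X_{ij}|^2=X_{ii}X_{jj}>0$, then $\mathbf v_i$ is a left multiple of $\mathbf v_j$.

### 2.2. Problem Statement.

In [16], each adjacent pair $(i,j)$ carries a set of weights $c$, and each weight gives a cross term $\operatorname{Re}(c\,x_i\bar x_j)$. We represent every nonzero weight by its own edge $e$ of a graph $\mathcal G$ on $n$ vertices. The *gain* of $e$ in the direction $i\to j$ is $g_e=-\bar c$, and its gain in the opposite direction is $\bar g_e$. The gain $g(P)$ of a walk is the ordered product of the gains of its edges. For a cycle $\mathcal O$, the number $\operatorname{Re}g(\mathcal O)$ depends on neither the starting vertex nor the direction.

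For a Hermitian matrix $X$ and an edge $e:i\to j$, put

$$s_e(X)=\langle g_e,X_{ij}\rangle .$$

The cross terms form the vector $\mathbf z=-\mathbf s(\mathbf x\mathbf x^H)$. With $\mathbf y=(|x_i|^2)_i$, the problem is

$$\min_{\mathbf x\in\mathcal D^n} f_0(\mathbf y,\mathbf z)\qquad\text{s.t.}\quad f_j(\mathbf y,\mathbf z)\le0,\quad j=1,\dots,m. \tag{2.1}$$

As in [16], every $f_j$ is assumed to be nondecreasing in each entry of $\mathbf z$ and is otherwise arbitrary. The **SDP relaxation** is

$$\min_{X\succeq0} f_0(\operatorname{diag}X,-\mathbf s(X))\qquad\text{s.t.}\quad f_j(\operatorname{diag}X,-\mathbf s(X))\le0,\quad j=1,\dots,m. \tag{2.2}$$

It is a convex program when the $f_j$ are convex. It is *exact* if (2.1) and (2.2) have the same optimal value, where infeasibility counts as $+\infty$.

DEFINITION 1. *An adjacent pair $(i,j)$ is* path sign definite *if there is a unit $a\in\mathcal D$ such that $\langle a,g_e\rangle>0$ for every edge $e:i\to j$, and $\langle a,g(P)\rangle\ge0$ for every path $P$ from $i$ to $j$.*

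DEFINITION 2. *The gains are* nonobtuse *if $\operatorname{Re}g(\mathcal O)\ge0$ for every cycle $\mathcal O$, including the cycles of length two.*

### 2.3. Related Work.

The closest results fall into three groups.

- *Structural exactness.* In [16], exactness is proved for real weights when all cycle gains are positive. For complex weights it is proved for trees with sign definite weight sets, for certain cyclic graphs with real or imaginary weights, and for acyclic combinations of these. Later work treats real problems on forests [1], rank bounds for signed graphs [17], and the assembly of exact subproblems [13]. Over $\mathbb H$, the rank-one decomposition of [9] gives exactness when there are only a few constraints.

- *Rotation averaging.* The survey [8] describes the geodesic, chordal and quaternion costs. Linear equations in quaternions were introduced in [7], and their Lagrangian relaxation in [5]. These methods first choose a sign for each measurement, so a certificate for the quaternion problem refers to that choice. For the chordal cost, the SDP is exact under noise bounds governed by the graph's Laplacian [3, 14], and on a single cycle under a mild condition [2]. Local convexity of the geodesic cost is studied in [18], also in spectral terms.

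- *Tools.* Lemma 1 below is an instance of the known expansion of an inverse over self-avoiding paths, whose noncommutative form is given in [6]. The induction in Lemma 3 is modeled on the Shearer–Dobrushin argument for independence polynomials; see [15]. Kenyon [11] showed that quaternion gains retain a determinantal cycle expansion. For complex gains, the inequality of Definition 2 appears as a condition for sampling random forests [4], following [10].

### 2.4. Contributions.

Section 3 bounds the rank-one defect of an edge submatrix by the duality gap. Section 4 deduces that the SDP relaxation is exact over $\mathbb R$, $\mathbb C$ and $\mathbb H$ when the path sign definite pairs connect all vertices. This covers all nonobtuse gains. The same section proves a comparison principle between two systems of gains on one graph.

Section 5 determines the irreducible compact connected matrix groups for which small cycle inconsistency guarantees exactness.

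Section 6 characterizes when the quaternion relaxation describes exactly the residual bounds attainable in rotation averaging, and proves the 120° threshold. Section 7 gives examples.

## 3. Dual Matrices and Path Expansions.

Given real numbers $\lambda_i$ and $w_e\ge0$, define the *dual matrix*

$$M=\operatorname{diag}(\boldsymbol\lambda)-W,\qquad W_{ij}=\sum_{e:i\to j}w_eg_e,\qquad W_{ii}=0 .$$

It is Hermitian and satisfies

$$\langle M,X\rangle=\sum_i\lambda_iX_{ii}-2\sum_e w_es_e(X). \tag{3.1}$$

Suppose that $M[U]\succ0$, and let $i,j\notin U$, possibly with $i=j$. Put

$$T_U(i,j)=W_{ij}+W_{iU}\,M[U]^{-1}\,W_{Uj},\qquad p(i,U)=\lambda_i-T_U(i,i).$$

The *pivot* $p(i,U)$ is a $1\times1$ Hermitian Schur complement, so it is real. It is positive exactly when $M[U\cup\{i\}]\succ0$.

A *$U$-walk* is a walk with at least one edge whose interior vertices are distinct and belong to $U$. Write $w(P)$ for the product of the $w_e$ along a walk $P$.

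LEMMA 1. *Under these assumptions,*

$$T_U(i,j)=\sum_P\frac{w(P)}{\Pi(P)}\,g(P),\qquad \Pi(P)=\prod_{r=1}^k p\bigl(i_r,U\setminus\{i_1,\dots,i_r\}\bigr)>0, \tag{3.2}$$

*where $P$ ranges over the $U$-walks from $i$ to $j$, and $i_1,\dots,i_k$ are the interior vertices of $P$ in order.*

*Proof:* Let $\mathbf u=M[U]^{-1}W_{Uj}$. Fix $b\in U$ and put $U'=U\setminus\{b\}$. The equations for $\mathbf u$ are

$$\lambda_bu_b-W_{bU'}\mathbf u_{U'}=W_{bj},\qquad M[U']\,\mathbf u_{U'}=W_{U'j}+W_{U'b}u_b .$$

Eliminating $\mathbf u_{U'}$ gives $p(b,U')u_b=T_{U'}(b,j)$. Hence

$$T_U(i,j)=W_{ij}+\sum_{b\in U}\frac{W_{ib}\,T_{U\setminus\{b\}}(b,j)}{p(b,U\setminus\{b\})}.$$

The pivots in this formula are positive real numbers, so they commute with the gains. Induction on $|U|$ gives (3.2). ■

LEMMA 2. *Let $M\succeq0$ be a dual matrix and let $i\ne j$. Suppose that a unit $a\in\mathcal D$ satisfies $\langle a,g(P)\rangle\ge0$ for all paths $P$ from $i$ to $j$. Put $\kappa=\sum_{e:i\to j}w_e\langle a,g_e\rangle$. Then every $X\succeq0$ satisfies*

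$$\langle M,X\rangle\ \ge\ 2\kappa\left(\sqrt{X_{ii}X_{jj}}-|X_{ij}|\right). \tag{3.3}$$

*Proof:* By passing to $M+\varepsilon I$ and taking a limit, assume that $M\succ0$. Let $U$ consist of all vertices other than $i,j$, and let $S$ be the Schur complement of $M[U]$ in $M$. Then $S_{ij}=-T_U(i,j)$, and Lemma 1 yields

$$|S_{ij}|\ge\langle a,T_U(i,j)\rangle\ge\kappa .$$

The matrix $M$ dominates $S$ padded with zeros, and $S_{ii}S_{jj}\ge|S_{ij}|^2$. Therefore

$$\langle M,X\rangle\ge S_{ii}X_{ii}+S_{jj}X_{jj}-2|S_{ij}||X_{ij}|\ge2|S_{ij}|\left(\sqrt{X_{ii}X_{jj}}-|X_{ij}|\right).$$

The last factor is nonnegative, and (3.3) follows. ■

## 4. Quaternion-Valued Optimization Problems.

The statements of this section hold for each of the three choices of $\mathcal D$.

THEOREM 1. *Suppose that the path sign definite pairs form a connected graph on all vertices of $\mathcal G$. For every $X\succeq0$ there is $\mathbf x\in\mathcal D^n$ with*

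$$|x_i|^2=X_{ii}\ \text{ for all }i,\qquad \mathbf s(\mathbf x\mathbf x^H)\ge\mathbf s(X). \tag{4.1}$$

*In particular, the SDP relaxation of (2.1) is exact.*

*Proof:* First let $X\succ0$. Let $Y$ maximize $2\sum_es_e(Y)$ over the compact set

$$Y\succeq0,\qquad \operatorname{diag}Y=\operatorname{diag}X,\qquad \mathbf s(Y)\ge\mathbf s(X).$$

Apart from $Y\succeq0$ the constraints are linear, and the feasible point $X$ is positive definite. Lagrange multipliers therefore exist. By (3.1), they give a dual matrix $M\succeq0$ with all $w_e\ge1$ and $\langle M,Y\rangle=0$.

For a path sign definite pair, Lemma 2 applies with $\kappa>0$ and gives $|Y_{ij}|^2=Y_{ii}Y_{jj}>0$. By connectedness, the Gram vectors of $Y$ have the form $\mathbf v_i=x_i\mathbf v$ for a single unit vector $\mathbf v$. Thus $Y=\mathbf x\mathbf x^H$, which proves (4.1).

For singular $X$, apply this to $X+\varepsilon I$ and take a convergent subsequence of the resulting vectors as $\varepsilon\to0$. Finally, (4.1) and monotonicity show that no $f_j$ is larger at $\mathbf x$ than at $X$. ■

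COROLLARY 1. *The conclusions of Theorem 1 hold if*

1) *for each adjacent pair $(i,j)$, the gains of the edges $i\to j$ lie in an open half-space bounded by a hyperplane through the origin, and*
2) *$\operatorname{Re}g(\mathcal O)\ge0$ for every cycle of length at least three.*

*In particular, they hold for nonobtuse gains.*

*Proof:* Let $a$ be the point of least norm in the convex hull of the gains of the edges $i\to j$. By (1), $\langle a,g_e\rangle\ge|a|^2>0$ for these edges. If $P$ is a longer path from $i$ to $j$, then $\langle g_e,g(P)\rangle$ is the real part of the gain of the cycle formed by $P$ and $e$. By (2) and convexity, $\langle a,g(P)\rangle\ge0$. So $a/|a|$ makes the pair path sign definite.

For nonobtuse gains, the sum of the gains $i\to j$ has positive inner product with each of them, so (1) holds. ■

For $\mathcal D=\mathbb R$, these are the edge and cycle conditions of [16, Theorem 2]. That theorem is proved by aligning every product $x_ix_j$ with its gain. Over $\mathbb H$ such an alignment is generally impossible, and the SDP itself decides how the inconsistency is shared among the edges.

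### 4.1. Comparison of Two Weighted Graphs.

Consider nonobtuse gains $g$ and a second system of gains $h$ on the same graph, such that

$$|h_e|\le|g_e|\ \text{ for every edge},\qquad \operatorname{Re}h(\mathcal O)\le\operatorname{Re}g(\mathcal O)\ \text{ for every cycle}. \tag{4.2}$$

A superscript indicates which gains are used. The matrices $M^g$ and $M^h$ share the same $\boldsymbol\lambda$ and $\mathbf w$.

LEMMA 3. *If $M^g[U]\succ0$, then $M^h[U]\succ0$, and $p^h(i,U)\ge p^g(i,U)$ for every $i\notin U$. The inequality is strict if all $w_e>0$ and some cycle through $i$ inside $U\cup\{i\}$ has $\operatorname{Re}h(\mathcal O)<\operatorname{Re}g(\mathcal O)$.*

*Proof:* Use induction on $|U|$, the empty set being trivial. For $b\in U$, the induction hypothesis gives $M^h[U\setminus\{b\}]\succ0$ and $p^h(b,U\setminus\{b\})\ge p^g(b,U\setminus\{b\})>0$. So $M^h[U]\succ0$. It also gives $\Pi^h(P)\ge\Pi^g(P)>0$ for every $U$-walk $P$. Taking real parts in (3.2),

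$$p^h(i,U)-p^g(i,U)=\sum_Pw(P)\left(\frac{\operatorname{Re}g(P)}{\Pi^g(P)}-\frac{\operatorname{Re}h(P)}{\Pi^h(P)}\right),$$

where $P$ ranges over the $U$-walks from $i$ to itself. Such a walk is a cycle or a single edge traversed forth and back. In both cases $\operatorname{Re}g(P)\ge\max\{0,\operatorname{Re}h(P)\}$. Every term is therefore nonnegative, and a cycle as in the last assertion gives a positive term. ■

THEOREM 2. *Let $g$ be nonobtuse and let $h$ satisfy (4.2). For every $X\succeq0$ there is $\mathbf x\in\mathcal D^n$ with $|x_i|^2=X_{ii}$ for all $i$ and $\mathbf s^g(\mathbf x\mathbf x^H)\ge\mathbf s^h(X)$.*

*Proof:* The convex cone

$$\mathcal K=\{(\operatorname{diag}Y,\mathbf t):\ Y\succeq0,\ \mathbf t\le\mathbf s^g(Y)\}$$

is closed, because the diagonal of $Y$ bounds all its entries. By (3.1), the functional $\boldsymbol\lambda^T\mathbf y-2\mathbf w^T\mathbf t$ is nonnegative on $\mathcal K$ exactly when $\mathbf w\ge0$ and $M^g\succeq0$. In that case Lemma 3, applied to $M^g+\varepsilon I$, gives $M^h\succeq0$. The functional is then nonnegative at $(\operatorname{diag}X,\mathbf s^h(X))$. By separation, this point belongs to $\mathcal K$. Corollary 1 converts the corresponding $Y$ into a vector. ■

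Thus making all cycles more consistent cannot worsen any problem of the form (2.1), as long as the resulting gains are nonobtuse.

## 5. Matrix-Valued Weights.

Now let $\mathbf x_i\in\mathbb R^d$, and let the gains belong to a group $\Gamma$ of orthogonal matrices. Reversing an edge transposes its gain. Problem (2.1) makes sense with $y_i=|\mathbf x_i|^2$ and $z_e=-\mathbf x_i^Tg_e\mathbf x_j$.

Its SDP relaxation has a real matrix variable of order $nd$. A feasible point of rank at most $q$ amounts to a choice of $d\times q$ matrices $V_i$, with

$$y_i=\|V_i\|_F^2,\qquad z_e=-\operatorname{trace}(V_i^Tg_eV_j).$$

Call the graph *$\alpha$-consistent* if $\|g(\mathcal O)-I\|\le\alpha$ in operator norm for every cycle.

THEOREM 3. *Let $\Gamma\subseteq SO(d)$ be compact and connected, and let it act irreducibly on $\mathbb R^d$.*

i) *Suppose that, after an orthogonal change of basis, $\Gamma$ is the trivial group on $\mathbb R$, or the unit complex numbers acting on $\mathbb C$, or the unit quaternions acting on $\mathbb H$ from the left. Then the relaxation is exact on every $\sqrt2$-consistent graph.*

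ii) *In every other case, for all $\alpha>0$ and $q\ge1$ there is a problem with affine functions $f_j$ on an $\alpha$-consistent graph whose relaxation is feasible but has no feasible point of rank at most $q$.*

*Proof of Part (i):* Read the columns of $V_i$ as elements of $\mathcal D$. They form Gram vectors of a matrix over $\mathcal D$ with the same $\mathbf y$ and $\mathbf z$. For a unit $g$, the inequality $|g-1|\le\sqrt2$ means $\operatorname{Re}g\ge0$. Corollary 1 applies.

*Proof of Part (ii):* The proof has four steps.

*Step 1: Some $A$ in the Lie algebra $\mathfrak g$ of $\Gamma$ has a nonscalar square.* Otherwise $AB+BA$ is scalar for all $A,B\in\mathfrak g$. Since $AB-BA\in\mathfrak g$, the space $\mathbb RI\oplus\mathfrak g$ is an associative algebra. Each of its nonzero elements is a positive multiple of an orthogonal matrix, because $(tI+A)^T(tI+A)=t^2I-A^2$. By the theorem of Frobenius, the algebra is $\mathbb R$, $\mathbb C$ or $\mathbb H$. Irreducibility makes $\mathbb R^d$ one-dimensional over it, so $\Gamma=\exp\mathfrak g$ is one of the groups in Part (i).

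Fix $R=\exp(\varepsilon A)$, with $\varepsilon>0$ so small that $\|R-I\|\le\alpha$ and $R+R^T$ is not scalar.

*Step 2: Enforcing subspaces.* If a matrix $B$ has largest singular value $\sigma>0$, completing the square shows that

$$\sigma\left(\|V\|_F^2+\|V'\|_F^2\right)-2\operatorname{trace}(V^TBV')\le0 \tag{5.1}$$

holds exactly when the columns of $V$ lie in the top eigenspace of $BB^T$ and $V'=B^TV/\sigma$.

A *gadget* is a rooted $\alpha$-consistent graph with finitely many linear constraints that are nondecreasing in $\mathbf z$. It *enforces* a nonzero subspace $E$ if, for any number of columns, the feasible values at the root are exactly the matrices with columns in $E$.

Two parallel edges with gains $I$ and $R$, together with (5.1) for $B=I+R$, enforce a proper subspace. Choose an enforceable subspace $E$ of least dimension, so that $\dim E<d$. By conjugating the gains, every member of the orbit $\Omega=\{\gamma E:\gamma\in\Gamma\}$ is enforceable.

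Let $E',E''\in\Omega$ be nonorthogonal, with orthogonal projections $P',P''$. Join the roots of their gadgets by an edge of gain $I$. On feasible root values, $\operatorname{trace}(V^TV')=\operatorname{trace}(V^TP'P''V')$, so (5.1) can be imposed with $B=P'P''$. This enforces the top eigenspace of $P'P''P'$ at the first root. By minimality, that eigenspace is all of $E'$.

Hence $P''/\sigma$ maps $E'$ isometrically onto $E''$. Call this map the *transport*; its inverse is the transport from $E''$ to $E'$. The added constraint says precisely that $V'$ is the transport of $V$.

The compositions of transports along closed chains based at $E$ form a group $K$ of orthogonal maps of $E$. Each relation $V'=kV$ with $k\in K$ can be enforced by a path of edges of gain $I$, with a gadget attached at every vertex.

*Step 3: The convex hull of $K$ contains zero.* Consider the functions $\xi$ on $\Omega$ that satisfy $\xi(E')\in E'$ and are compatible with all transports. They form a vector space $\Xi$, on which $\Gamma$ acts by $(\gamma\xi)(E')=\gamma\,\xi(\gamma^{-1}E')$.

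Since $\Omega$ is connected, any two of its members are joined by a chain. So evaluation at $E$ identifies $\Xi$ with the space of vectors fixed by $K$, and $\dim\Xi<d$. Each $\xi\in\Xi$ is continuous, by the formula for the transport, and satisfies $\xi(E')^T\xi(E'')\ge0$ for all $E',E''$. The mean of a nonzero $\xi$ under the invariant measure on $\Omega$ is therefore nonzero.

These means form a $\Gamma$-invariant subspace of $\mathbb R^d$ of dimension less than $d$. By irreducibility, $\Xi=0$. Thus $K$ fixes no nonzero vector, and the Haar average of its closure is zero.

If zero were outside the convex hull of $K$, some linear functional would be nonnegative on $K$ and not identically zero there. Its Haar average would be positive, a contradiction. Hence $\sum_t\mu_tk_t=0$ for finitely many $k_t\in K$ and $\mu_t>0$. After multiplying by $k_1^{-1}$, assume that $k_1=I$.

*Step 4: The problem.* Take $N=dq+1$ vertices whose variables $V_1,\dots,V_N$ have norm one and columns in $E$. For all $a<b$ and all $t$, create a vertex carrying $k_tV_b$. Join it to $a$ by an edge of gain $I$, and require

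$$\operatorname{trace}(V_a^Tk_tV_b)\ge0 .$$

Every cycle lies in one gadget or consists of edges of gain $I$, so the graph is $\alpha$-consistent.

The displayed quantities have zero $\mu$-weighted sum, so they all vanish. Taking $t=1$ shows that the $V_a$ are orthonormal, which is impossible in $\mathbb R^{d\times q}$. With $N$ columns, all constraints are met by placing a unit vector of $E$ in column $a$ of $V_a$ and zeros elsewhere. ■

Part (ii) applies, for instance, to $SO(d)$ acting on $\mathbb R^d$ for every $d\ge3$. The proof of Theorem 1 fails there because the pivots become matrices.

## 6. Application in Rotation Averaging.

Suppose that every edge $e:i\to j$ carries a measurement $Q_e\in SO(3)$ of $R_iR_j^T$, where $R_1,\dots,R_n$ are unknown rotations. The *residual* $\theta_e\in[0,\pi]$ is the rotation angle of $Q_e^TR_iR_j^T$. The *loop error* of a cycle is the rotation angle of the product of the measurements around it.

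Each rotation is represented by two opposite unit quaternions. A *lift* is a choice of one representative $g_e$ for every $Q_e$. If $x_i$ represents $R_i$, then

$$\cos(\theta_e/2)=|s_e(\mathbf x\mathbf x^H)|. \tag{6.1}$$

Likewise, $|\operatorname{Re}g(\mathcal O)|$ is the cosine of half the loop error. The absolute value in (6.1) hides a search over exponentially many lifts, which Theorem 2 will remove. Define

$$\begin{aligned}\mathcal A&=\{\mathbf t:\ t_e\le\cos(\theta_e/2)\text{ for all }e,\text{ for some }R_1,\dots,R_n\},\\ \mathcal B(g)&=\{\mathbf t:\ \mathbf t\le\mathbf s^g(X)\text{ for some }X\succeq0\text{ over }\mathbb H\text{ with unit diagonal}\}.\end{aligned}$$

THEOREM 4. *The following statements hold.*

i) *A lift $g$ satisfies $\mathcal A=\mathcal B(g)$ if and only if it is nonobtuse.*

ii) *A nonobtuse lift exists if every loop error is less than $2\pi/3$. It also exists if, for some rotations, the residuals around every cycle sum to at most $\pi$.*

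iii) *If no loop error equals $\pi$, then $\mathcal A$ is convex if and only if a nonobtuse lift exists.*

*Proof of Part (i):* Let $g$ be nonobtuse. Corollary 1 and (6.1) give $\mathcal B(g)\subseteq\mathcal A$. Conversely, given rotations, choose $h_e=\pm g_e$ so that $s_e^h(\mathbf x\mathbf x^H)=\cos(\theta_e/2)$. Then $\operatorname{Re}h(\mathcal O)=\pm\operatorname{Re}g(\mathcal O)$, so (4.2) holds. Theorem 2 gives $\mathcal A\subseteq\mathcal B(g)$.

Now suppose that $\operatorname{Re}g(\mathcal O)<0$, and fix an edge $f$ of $\mathcal O$. The other edges of $\mathcal O$ can all be given zero residual. So $\mathcal A$ contains a point with $t_e=1$ on these edges and $t_f\ge0$. If $X\succeq0$ has unit diagonal and $s_e(X)\ge1$, its Gram vectors satisfy $\mathbf v_i=g_e\mathbf v_j$. Using this along the cycle gives $s_f(X)=\operatorname{Re}g(\mathcal O)<0$. Hence the point is not in $\mathcal B(g)$.

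*Proof of Part (ii):* If the three paths of a theta subgraph have gains $a_1,a_2,a_3$, its cycles have real parts $\langle a_1,a_2\rangle$, $\langle a_1,a_3\rangle$ and $\langle a_2,a_3\rangle$. Their product does not depend on the lift. Call the subgraph *positive* or *negative* according to the sign of this product.

We use the following form of the theta criterion for signed graphs [19]: *if no loop error equals $\pi$ and every theta subgraph is positive, then a nonobtuse lift exists.*

To prove it, fix a spanning tree and choose the signs so that each fundamental cycle has positive real part. Proceed by induction on the number of nontree edges of a cycle $\mathcal O$. If there are at least two, deleting them splits $\mathcal O$ into pieces. A shortest tree path between two different pieces forms a theta subgraph with $\mathcal O$. Its other two cycles have fewer nontree edges, so their real parts are positive. Hence so is that of $\mathcal O$.

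If all loop errors are below $2\pi/3$, then $|\langle a_k,a_l\rangle|>1/2$ in every theta subgraph. Change signs so that $a_2$ and $a_3$ make angles less than $\pi/3$ with $a_1$. Then $\langle a_2,a_3\rangle>-1/2$, and therefore $\langle a_2,a_3\rangle>1/2$. The subgraph is positive, which proves the first assertion.

For the second, choose $g_e$ at spherical distance $\theta_e/2$ from $x_i\bar x_j$. This distance is invariant under left and right multiplication. So $g(\mathcal O)$ is within $\sum_{e\in\mathcal O}\theta_e/2\le\pi/2$ of $1$.

*Proof of Part (iii):* One direction follows from Part (i). If there is no nonobtuse lift, some theta subgraph is negative. Select one edge on each of its paths. Intersect $\mathcal A$ with the equations $t_e=1$ for the other edges of the subgraph, and project onto the three selected coordinates. The result is

$$\mathcal A'=\{\mathbf t\in\mathbb R^3:\ t_k\le|\langle a_k,u\rangle|\ (k=1,2,3)\text{ for some unit }u\in\mathbb H\}.$$

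It suffices to show that $\mathcal A'$ is not convex.

Put $w_1=|\langle a_2,a_3\rangle|$, and define $w_2,w_3$ symmetrically. The maximum of $\mathbf w^T\mathbf t$ on $\mathcal A'$ is $\rho=\max|\sum_k\sigma_kw_ka_k|$ over signs $\sigma_k$. Every maximizer has $t_k=\sigma_k\langle a_k,u\rangle$, with $u=\rho^{-1}\sum_k\sigma_kw_ka_k$ for optimal signs. Let $\epsilon_{kl}$ be the sign of $\sigma_k\sigma_l\langle a_k,a_l\rangle$. Then

$$\Bigl|\sum_k\sigma_kw_ka_k\Bigr|^2=\sum_kw_k^2+2w_1w_2w_3(\epsilon_{12}+\epsilon_{13}+\epsilon_{23}).$$

The attainable triples $\epsilon$ are those with product $-1$, and the three with one negative entry are optimal. Since

$$\rho\,t_1=w_1+w_2w_3(\epsilon_{12}+\epsilon_{13}),$$

and symmetrically for $t_2,t_3$, they give three different points. A linear functional cannot have exactly three maximizers on a convex set. ■

The function $F(t)=4\arccos^2t$ is decreasing and convex on $[-1,1]$, since $F'(\cos\delta)=-8\delta/\sin\delta$. Given a nonobtuse lift, Part (i) allows $\theta_e^2$ to be replaced by $F(s_e(X))$. Every problem whose objective and constraints are convex and nondecreasing in the squared residuals then becomes a convex program with the same optimal value. This includes the costs $\sum_e\theta_e^p$ for $p\ge2$, the minimax cost, and upper bounds on individual residuals.

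Consider in particular the geodesic least-squares problem with positive weights $\omega_e$:

$$\min_{R_1,\dots,R_n\in SO(3)}\ \sum_e\omega_e\theta_e^2. \tag{6.2}$$

For statements about running time, the weights are rational and each measurement is given by a nonzero rational quaternion.

THEOREM 5. *Suppose that a nonobtuse lift exists and no loop error equals $\pi$. This holds whenever all loop errors are less than $2\pi/3$. Then the minimizer of (6.2) is unique up to a common right factor. Rotations whose cost is within $\varepsilon$ of the minimum can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof:* Choose the lift $g$ so that the fundamental cycles of a spanning tree have positive real parts. It differs from a nonobtuse lift by signs whose product is one on each fundamental cycle, and hence on every cycle. So $g$ is nonobtuse.

By Theorem 4, the value of (6.2) is the minimum of the convex function $\Phi(X)=\sum_e\omega_eF(s_e(X))$ over all $X\succeq0$ with unit diagonal. Let $X^*$ be a minimizer. The vector $\mathbf s(X^*)$ is dominated by a nonnegative point of $\mathcal A=\mathcal B(g)$, and $F$ is strictly decreasing. So $\mathbf s(X^*)\ge0$, and the numbers

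$$w_e=-\tfrac12\,\omega_eF'(s_e(X^*))\ge4\omega_e$$

are finite. The optimality conditions give a dual matrix $M\succeq0$ with these $w_e$ and $\langle M,X^*\rangle=0$. For every feasible $X$ and every edge $e:i\to j$, convexity and Lemma 2 with $a=g_e$ yield

$$\Phi(X)-\Phi(X^*)\ \ge\ \langle M,X\rangle\ \ge\ 8\omega_e\,(1-|X_{ij}|). \tag{6.3}$$

Every minimizer of $\Phi$ therefore has rank one. The minimizers form a convex set and have unit diagonal, so $X^*=\mathbf x^*\mathbf x^{*H}$ is the only one.

*Computation.* The ellipsoid method finds a feasible $X$ with $\Phi(X)-\Phi(X^*)\le\eta$ in time polynomial in the input size and $\log(1/\eta)$. Apply (6.3) along a spanning tree. Each Gram vector $\mathbf v_i$ is then within

$$\beta=n\sqrt{\eta/(4\min_e\omega_e)}$$

of a unit left multiple of $\mathbf v_1$. For $\beta<1$, the closest such multiple has coefficient $x_i=X_{i1}/|X_{i1}|$, and $|X_{ij}-x_i\bar x_j|\le2\beta$. The rotations represented by $\mathbf x$ cost at most $\Phi(\mathbf x\mathbf x^H)$. As $F$ is Hölder continuous with exponent $1/2$, a value of $\eta$ with polynomially many bits suffices.

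*Uniqueness.* If $M\mathbf u=0$, Lemma 2 shows that $X^*+\mathbf u\mathbf u^H$ has rank one. So the kernel of $M$ is spanned by $\mathbf x^*$, which has no zero entry. All proper principal submatrices of $M$ are therefore positive definite.

Let $\mathbf x$ represent any minimizer of (6.2), and choose $h_e=\pm g_e$ with $\mathbf s^h(\mathbf x\mathbf x^H)\ge0$. This vector belongs to $\mathcal B(g)$ and has optimal cost, so it equals $\mathbf s^g(X^*)$. By (3.1), $\langle M^h,\mathbf x\mathbf x^H\rangle=0$, and $M^h$ is not positive definite.

Apply the strict part of Lemma 3 with $U$ the complement of one vertex. It shows that $\operatorname{Re}h(\mathcal O)=\operatorname{Re}g(\mathcal O)$ for every cycle. These numbers are nonzero, so $h_e=\sigma_ig_e\sigma_j$ for some vertex signs $\sigma_i$. Replacing $x_i$ by $\sigma_ix_i$ preserves the rotations and makes $\mathbf x\mathbf x^H$ a minimizer of $\Phi$. Thus $X^*$ determines every $R_iR_j^T$. ■

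THEOREM 6. *Computing the value of (6.2) within additive error one is NP-hard, even if every loop error is $0$ or $2\pi/3$.*

*Proof:* Put $\tau=2\pi/3$, and let $Q$ be the rotation by $\tau$ given by $1+\mathbf i+\mathbf j+\mathbf k$. Take an instance of 3-coloring with $N$ vertices and $L$ edges. Replace each edge by two edges of weight one with measurements $Q$ and $Q^{-1}$. Join every vertex to a new vertex $0$ by three edges of weight $\omega=40N^3$ with measurements $I,Q,Q^{-1}$. All loop errors are $0$ or $\tau$. Normalize $R_0=I$.

If every $R_i$ is a power of $Q$, the rotations define a coloring. Its cost is $\tau^2(2N\omega+L+b)$, where $b$ is the number of monochromatic edges.

In general, let $\rho_i$ be the angle from $R_i$ to the nearest power of $Q$. We claim that the three edges from $i$ to $0$ cost at least $\omega(\rho_i^2+2\tau^2)$. By symmetry, assume that the nearest power is $I$. The three measurements are represented by $1$ and $e^{\pm u\pi/3}$ for a unit imaginary quaternion $u$. Up to sign, the projection of $x_i$ onto their plane is $re^{u\psi}$, with $0\le r\le1$ and $|\psi|\le\pi/6$. By (6.1), the other two residuals are at least $\tau-2\psi$ and $\tau+2\psi$. This proves the claim.

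Rounding all rotations to their nearest powers changes each term of weight one by at most $2\pi(\rho_i+\rho_j)$. The original cost is thus at least the rounded cost plus

$$\sum_i(\omega\rho_i^2-4\pi N\rho_i)\ge-4\pi^2N^3/\omega>-1 .$$

Put $C=\tau^2(2N\omega+L)$. The optimal value is at most $C$ if the graph is 3-colorable. Otherwise it exceeds $C+\tau^2-1>C+3$. ■

Uniqueness fails at the same angle: by the claim in this proof, three equally weighted parallel measurements $I,Q,Q^{-1}$ have three optimal averages.

## 7. Examples.

**Example 1:** Consider $K_4$ on the vertices $0,1,2,3$. Give the edges at $0$ gain $1$, and give $1\to2$, $2\to3$, $3\to1$ the gains $\mathbf i,\mathbf j,-\mathbf k$. The seven cycles have gains $\mathbf i,\mathbf j,-\mathbf k,\mathbf k,-\mathbf i,-\mathbf j$ and $1$. By Corollary 1, the relaxation of every problem (2.1) on this graph is exact. The cycle gains based at $0$ do not commute, so no substitution $x_i\mapsto u_ix_i$ makes all the weights complex.

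**Example 2:** Suppose that rotations are measured on a 2-connected plane graph, and that the loop errors of the bounded faces sum to less than $\pi$. These faces form a cycle basis modulo two, so some lift gives each of them a positive real part. The gain of any cycle is a product of conjugates of the gains of the faces inside it, each used once. It is therefore at distance less than $\pi/2$ from $1$, and Theorem 5 applies.

**Example 3:** Join two vertices $i,j$ by several paths of length two, where path $t$ has gains $a_t$ and $1$. Require all variables to have norm one. Impose $s_e\ge0$ on the first edge of each path and $s_e\ge1$ on the second. The relaxation is feasible with $X_{ij}=0$, whereas the original problem asks for a unit $u$ with $\langle a_t,u\rangle\ge0$ for all $t$. There is no such $u$ in the following cases.

- The $a_t$ are the five vertices of a regular simplex in the unit sphere of $\mathbb H$. Every cycle has real part $-1/4$. So the right angle in Corollary 1 cannot be enlarged to $\arccos(-1/4)\approx104.5^\circ$.
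- The $a_t$ are $1,\mathbf i,\mathbf j,\mathbf k,-1,-\mathbf i,-\mathbf j,-\mathbf k$. Consecutive paths form a cycle basis whose real parts are all zero. So, unlike in the real case, the cycle condition cannot be checked on a basis alone.

## 8. Conclusions.

The exactness theory of generalized weighted graphs extends to quaternion weights, where a nonnegative real part takes the place of a positive sign on each cycle. No condition of small cycle inconsistency works for the other irreducible compact connected groups, apart from the real and complex scalars. For geodesic least-squares rotation averaging, loop errors below 120° guarantee uniqueness and polynomial-time solvability, and this constant is sharp.

The hypotheses concern all cycles, and no efficient test for them is claimed. They complement the spectral conditions of [3, 14], which can tolerate more noise on well-connected graphs. The chordal and $\ell_1$ costs are not convex in the variables used here, so the algorithm does not cover them. Finally, the largest admissible angle in Corollary 1 lies between $\pi/2$ and $\arccos(-1/4)$, and its value is left open.
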